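# Optimal Rewiring of Node-Gated Circuits with Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao et al. (2026) show that a Transformer which can only switch heads on and off needs $\Theta(rw)$ heads to let each of $r>\sqrt w+1$ readers select one of $w$ writers. Their model replicates readers but not writers. We show that if both may be replicated, the optimal number of heads is $\Theta(r\sqrt w)$, for $\sqrt w\ln^2w\le r\le 3w$. This meets the counting bound, without the logarithmic factor of the classical switching networks.

More generally, fix a depth $k\ge2$ and a number $f$ of writers that a reader may sum, and let $p=f(k-1)+1$. For $w^{1-f/p}\ln^2w\le r\le3w$, the optimum is $\Theta(rw^{f/p})$. We also determine how much superposition this takes. If each head reads and writes at most $t\ge f$ head-sized blocks of the residual stream, the optimum grows by a factor $\Theta(\max\{1,\ln w/t^{2p-2}\}^{1/p})$. As in the model of Xiao et al., gates are chosen freely and interference is not allowed to cancel.

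## 1 Introduction

Which attention heads can communicate is decided by products of their projection matrices, and these products are the same at every token (Elhage et al., 2021). A model can still change its circuits from token to token by silencing heads. Xiao et al. (2026) call this *node gating* and compute its price. If each of $r$ readers must be able to select any one of $w$ writers, the heads of each reader must carry a cover-free family. For $r>\sqrt w+1$ this takes $\Theta(w)$ heads per reader. The bound motivates their loom attention, which generates the wiring at each token.

Their theorem lets many heads play one reader, but each writer remains a single head. A writer is just as easy to replicate, since heads with the same query, key and value weights compute the same output and can send it to different subspaces. Further heads can relay that output. We ask how far the price falls when all these heads are allowed and counted.

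Switching theory gives a first answer. Treating subspaces as wires and heads as switches, the networks of Pippenger and Yao (1982) realize all permutations of $n$ writers with $O(n^{3/2}\sqrt{\log n})$ heads, while counting shows that $\Omega(n^{3/2})$ are needed. But a switch touches one wire at each end, whereas a head can write to several subspaces at once.

We use this freedom to remove the logarithm. Heads are labelled by vertices of a hypercube and write to the subspaces of all neighbouring vertices. Gating on one coordinate of the label then selects one of several superposed networks. For a constant factor in heads, the architecture holds logarithmically many networks, and every pattern is at least half routable in one of them.

For every fixed depth and fan-in, and for $r$ in the range (1) below, this construction matches the counting bound up to a constant factor (Theorem 2.4). A second lower bound shows that it also trades heads for superposition optimally (Theorem 2.5).

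## 2 Rewiring with Replicated Heads

**Copies, relays and readers.** There are $w$ writers $\mathsf W_i$, with outputs $o_i\in\mathbb R^d$, and $r$ readers $\mathsf R_j$. An *architecture* is a finite set of heads arranged in layers, with a fixed virtual weight $\bar C_{hh'}\in\mathbb R^{d\times d}$ from each head $h$ to each head $h'$ in a later layer. Heads are of three kinds:

- A *copy* of $\mathsf W_i$ outputs $o_i$ and has no routed input.
- A *relay* outputs its input.
- A *head of* $\mathsf R_j$ has an input and no routed output.

At a token a set $X$ of heads is on, and $h'\in X$ receives $\sum_{h\in X}o_h\bar C_{hh'}$.

A *chain* is a sequence of heads in increasing layers that leads from a copy, through zero or more relays, to a reader head, with nonzero virtual weights between consecutive heads. The *depth* is the largest number of heads in a chain. A writer *reaches* a reader head if some chain inside $X$ leads from one of its copies to that head.

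**Definition 2.1.** A *pattern of fan-in $f$* assigns to each reader a set $I_j\subseteq[w]$ with $|I_j|\le f$. A set $X$ *realizes* it if every reader with $I_j\ne\emptyset$ has a head in $X$, and every head of $\mathsf R_j$ in $X$ is reached by exactly the writers in $I_j$.

With depth two, fan-in one and one copy per writer, this is the setting of Xiao et al. (2026, Theorem 2.4). As there, we do not charge for computing $X$, and an unwanted writer may not reach a head even if its contributions could cancel.

**Channels and overlap.** To measure superposition, split the residual stream into $d$-dimensional blocks, called *channels*.

**Definition 2.2.** An architecture has *overlap* $t$ if each head adds its output to at most $t$ channels and takes the sum of at most $t$ channels as its input. Thus $\bar C_{hh'}$ is $I_d$ times the number of channels that $h$ writes and $h'$ reads.

Throughout, $k\ge2$ and $f\ge1$ are fixed, implied constants depend only on them, $w$ is sufficiently large, and
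$$p=f(k-1)+1 .$$
Let $H(w,r)$ be the least total number of heads in an architecture of depth at most $k$ that realizes all patterns of fan-in $f$. Let $H_t(w,r)$ be the same minimum under overlap $t$, with any number of channels.

**The price of rewiring.** Serving one reader takes at most $p$ heads, so a pattern is determined by a set of at most $pr$ heads. This gives a bound for arbitrary virtual weights (Appendix A.1).

**Proposition 2.3.** $H(w,r)\ge\frac pe\,r\binom wf^{1/p}$.

Our main result is that this bound is attained when
$$w^{1-f/p}\ln^2w\;\le\; r\;\le\;3w. \tag{1}$$

**Theorem 2.4.** *Under (1),*
$$H(w,r)=\Theta\big(r\,w^{f/p}\big).$$
*The upper bound uses $O(r)$ channels, $O(w^{f/p})$ heads per reader and $O(rw^{f/p-1})$ copies per writer. Each reader has one head on, whose input is exactly $\sum_{i\in I_j}o_i$.*

Xiao et al. consider the $r=3n$ readers of a layer of $n$ heads and the $w=nl$ writers of $l$ earlier layers. For $l\le n/\ln^5n$, replicating the writers lowers their total of $\Theta(n^2l)$ heads to $\Theta(n^{3/2}l^{1/2})$. This uses no relays, and it needs a residual stream of width only $O(nd)$.

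**The price of limited superposition.** The next theorem gives the optimum at every overlap $t\ge f$.

**Theorem 2.5.** *Under (1), uniformly over integers $t\ge f$,*
$$H_t(w,r)=\Theta\big(r\,(w^f\lambda)^{1/p}\big),\qquad \lambda=\max\Big\{1,\frac{\ln w}{t^{2p-2}}\Big\}. \tag{2}$$

Hence overlap $\Theta((\ln w)^{1/(2p-2)})$ is necessary and sufficient to meet the counting bound up to a constant factor. For depth two and fan-in one, the threshold is $\sqrt{\ln w}$.

Informally, $N$ heads offer a typical request about $(N/r)^pt^{2p-2}/w^f$ ways of being served. If this is much less than $\ln w$, a small random set of channels contains a bottleneck for many disjoint requests at once. Appendix A.2 turns this into a proof. The next section gives the matching construction.

## 3 Method

### 3.1 From One Network to Many

We begin with an informal account of the case $k=2$, $f=1$, $w=r=n$. Attach each writer and each reader to $O(\sqrt n)$ random channels out of $O(n)$. A given permutation is then half routable except with probability $e^{-\Omega(n)}$. This is too weak for a union bound over $n!$ permutations. The classical remedy multiplies the number of heads by $\sqrt{\log n}$.

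Suppose instead that gating could shift the channels seen by the readers in any of $T$ ways. The failure probability would fall to $e^{-\Omega(Tn)}$, and $T\approx\log n$ would suffice.

A hypercube provides such shifts. Let a head labelled $\xi\in\mathbb F_2^T$ write to all the channels $\xi+e_\sigma$. Switch on only heads with $\xi_s=1$, and read only channels whose $s$-th coordinate is $0$. Each head is then heard on exactly one channel, $\xi+e_s$.

Unserved readers are passed to a second network built for half as many requests, then to a third, and so on. The sizes of these networks decrease geometrically until they are negligible.

### 3.2 Architecture

Add a *silent* writer $\mathsf W_0$, whose heads are never switched on. Padding with it turns each $I_j$ into a tuple in $\{0,\dots,w\}^f$. Each of the $f$ entries is delivered by its own feeder.

**Feeders.** A feeder has integer parameters $a,q$ and an $\mathbb F_2$-vector space $G$ of size $g$. Its channels are
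$$(\ell,c,x,u),\qquad 0\le\ell\le k-2,\quad c\in[a],\quad x\in G,\quad u\in[q]^{k-2},$$
and $\ell$ is called the *level*. For $\ell\ge1$, a relay leads from $(\ell-1,c,x,u)$ to $(\ell,c,x,u')$ whenever $u$ and $u'$ agree outside coordinate $\ell$. Each pair $(c,x)$ thus carries a butterfly network, which for $k=2$ is a single channel.

For each $c\in[a]$, writer $i$ has one copy, which writes to an *entry point* $(0,c,x_{ic},u_{ic})$. For each $u$ there is a unique path from this copy to $(k-2,c,x_{ic},u)$. These $aq^{k-2}$ paths are the *routes* of writer $i$. They have distinct ends, and two of them that share a channel coincide up to that channel.

**Stages and modes.** A *stage* consists of $f$ feeders, a set of shifts $\Gamma\subseteq G$, and $b$ heads per reader. A reader head has one *tap* $(c,y,u)\in[a]\times G\times[q]^{k-2}$ in each feeder, and its input is the sum over its taps. A *mode* is a tuple $(\gamma_1,\dots,\gamma_f)\in\Gamma^f$. In that mode, a tap $(c,y,u)$ in feeder $\varphi$ reads the channel $(k-2,c,y+\gamma_\varphi,u)$.

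**Superposing the modes.** As described, a stage changes its virtual weights with the mode. For a suitable $G$ and $\Gamma$, gating alone has the same effect.

Let $\tau\ne2$ be a positive integer. Take disjoint sets $E_1,\dots,E_{2k-2}$ of $\tau$ coordinates each in $\mathbb F_2^\nu$, and let $V$ be the span of their indicator vectors. Put
$$G=\mathbb F_2^\nu/V,\qquad \Gamma=\{e_{s_1}+\dots+e_{s_{2k-2}}+V:\ s_\alpha\in E_\alpha\}. \tag{3}$$

**Lemma 3.1.** *With (3), a stage has $\tau^{2p-2}$ modes. There is a single architecture of depth $k$ and overlap $f\tau$, with at most $4^{p-1}$ times as many channels, relays, copies per writer and heads per reader, that has the following property. For every mode, some subset of its heads has exactly the roles and virtual weights of the stage in that mode.*

### 3.3 Rewiring Capacity

A set of readers is *served* in a mode if we can choose one head for each of them, and for each tap of that head a route of the requested writer ending at the channel the tap reads. Routes of different writers must share no channel.

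Switch on the chosen reader heads and the heads on the chosen routes of non-silent writers. Every channel on such a route is then written by exactly one head, and the channels on silent routes are written by none. So the chosen head of $\mathsf R_j$ is reached by exactly $I_j$ and receives $\sum_{i\in I_j}o_i$.

**Proposition 3.2.** *There is a constant $K=K(k,f)$ such that the following holds. Let $T=|\Gamma|^f$, and suppose that*
$$a\ge2\ln w,\qquad g\ge K,\qquad agq^{k-2}\ge Km,\qquad b\ge4(2g)^f\Big(1+\frac{\ln(3r(w+1)^f)}{T}\Big).$$
*Then the entry points and taps can be fixed so that, for every set $J$ of at most $m$ readers and all tuples they may request, at least half of $J$ is served in some mode.*

The logarithm in the bound on $b$ is divided by the number of modes. By Lemma 3.1 the modes cost only a constant factor, and this is the source of the saving. Appendices A.3 and A.4 prove the two statements, and Appendix A.5 assembles the stages.

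## 4 Connections to Prior Work

A switching network becomes an architecture of overlap one when its internal vertices are read as channels and its edges as heads. Table 1 compares the resulting bounds.

**Table 1.** Total number of heads for $w=r=n$, fan-in one and fixed depth $k$.

| | Setting | Patterns | Heads |
|---|---|---|---|
| Xiao et al. (2026) | one copy per writer, $k=2$ | all maps | $\Theta(n^2)$ |
| Pippenger and Yao (1982) | overlap 1 | permutations | $O(n^{1+1/k}(\log n)^{1/k})$ |
| Dolev et al. (1983) | overlap 1 | all maps | $O((n\log n)^{1+1/k})$ |
| Feldman et al. (1988) | overlap 1 | all maps | $O(n^{1+1/k}(\log n)^{1-1/k})$ |
| Theorem 2.4 | any virtual weights | all maps | $\Theta(n^{1+1/k})$ |

**Switching networks.** Pippenger and Yao also prove the lower bound $\Omega(n^{1+1/k})$ for networks; see Pippenger (1992) for an exposition of the area. Proposition 2.3 is a state-counting argument of the kind introduced by Shannon (1950). Butterflies, random expanders and repeated halving are standard tools. Random deletion of middle vertices appears in the depth-two lower bounds of Radhakrishnan and Ta-Shma (2000).

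The endpoint $f=t=1$ of Theorem 2.5 concerns ordinary switching networks and serves here as the baseline. Our contribution is that overlapping heads improve on it, down to the counting bound and at exactly the rate (2).

**Induced matchings.** The edges of a hypercube in any one direction form an induced matching on half of the vertices, once a parity class is chosen. The hypercube is therefore a standard example of the graphs studied by Ruzsa and Szemerédi (1978); see Fox, Huang and Sudakov (2017). Lemma 3.1 rests on this known structure.

Birk, Linial and Meshulam (1993) and Alon, Moitra and Sudakov (2012) use induced matchings to avoid interference between stations that have several transmitters or receivers. They schedule all-to-all traffic over many rounds. Here an arbitrary pattern must be realized in one round, and the induced matchings select which network carries it.

**Loom attention.** With enough memory slots, LoomFormer needs one head per reader and no copies (Xiao et al., 2026, Proposition 3.1). Proposition 2.3 shows that, for $r=\Theta(w)$, its advantage over node gating remains polynomial at every fixed depth. Theorem 2.4 gives the order of that advantage: at depth two and fan-in one it is a factor $\sqrt w$, compared with $w$ when writers are not replicated.

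## 5 Conclusion

For fixed depth and fan-in and in the range (1), node gating rewires circuits with as few heads as counting permits, up to a constant factor. It needs superposition to do so, and a small power of $\log w$ channels per head is the right amount. The results are asymptotic and the constants in our proofs are large. We do not address how the gates would be computed or learned. The optimal leading constants, and the range of $r$ below (1), are not determined here.

## References

- N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*, 2012.
- Y. Birk, N. Linial and R. Meshulam. On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inform. Theory*, 1993.
- D. Dolev, C. Dwork, N. Pippenger and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.
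- N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.
- P. Feldman, J. Friedman and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1988.
- J. Fox, H. Huang and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bull. London Math. Soc.*, 2017.
- N. Pippenger. Rearrangeable circuit-switching networks. Technical Report 92-14, University of British Columbia, 1992.
- N. Pippenger and A. C. Yao. Rearrangeable networks with limited depth. *SIAM J. Algebraic Discrete Methods*, 1982.
- J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.
- I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
- C. E. Shannon. Memory requirements in a telephone exchange. *Bell System Tech. J.*, 1950.
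- D. Xiao, Q. Meng, S. Li and X. Yuan. Rewirable circuits in Transformers with loom attention. arXiv:2611.30634, 2026.

## A Theory of Rewiring with Replicated Heads

### A.1 Proof of Proposition 2.3

Let the architecture have $N$ heads, and consider a pattern with $|I_j|=f$ for all $j$. From a set realizing it, keep one head of each reader and one chain to that head from each of its $f$ writers. At most $pr$ heads remain. They still realize the pattern, so they determine it. Hence
$$\binom wf^r\le\sum_{i\le pr}\binom Ni .$$
If $N\le pr$, the right side is at most $2^{pr}$, which is impossible for large $w$. Otherwise it is at most $(eN/(pr))^{pr}$, and the bound follows. ∎

### A.2 Proof of the lower bound in Theorem 2.5

By Proposition 2.3 we may assume $t^{2p-2}\le\ln w$. Fix $f$ disjoint groups of $w_0=\lfloor w/f\rfloor$ writers, and fix $r_0=\min\{r,w_0\}$ of the readers. Since $r\le3w$, we have $r_0=\Omega(r)$. Define $Q$ by
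$$Q^pt^{2p-2}=c_0\,w^f\ln w,$$
where the constant $c_0>0$ is chosen below. Suppose that an architecture of overlap $t$ and depth at most $k$ realizes all patterns with $N\le r_0Q$ heads. We derive a contradiction.

In this subsection a chain also records, for each two consecutive heads, a channel that the first writes and the second reads.

**Disjoint requests use disjoint channels.** Suppose $X$ realizes a pattern with $I_j\cap I_{j'}=\emptyset$. We claim that a chain in $X$ ending at $\mathsf R_j$ and a chain in $X$ ending at $\mathsf R_{j'}$ share no channel.

Suppose both use $v$, written by $h$ in the first chain and by $h'$ in the second. By symmetry, assume $h$ is in a layer no later than $h'$. The successor of $h'$ reads $v$ after $h$ has written it. The writer of the first chain, which lies in $I_j$, therefore reaches a head of $\mathsf R_{j'}$. This is impossible.

**A random set of channels.** Let $\deg v$ be the number of heads that read or write $v$, so that $\sum_v\deg v\le2tN$. Put $\Delta=32(f+1)tQ$, and call $v$ *light* if $\deg v\le\Delta$. Form $S$ by including each channel independently with probability $\min\{1,\deg v/\Delta\}$. Then
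$$\mathbb E|S|\le\frac{2tN}{\Delta}\le\frac{r_0}{16(f+1)}. \tag{4}$$

A *request* $e=(i_1,\dots,i_f,j)$ consists of one writer from each group and one of the $r_0$ readers. Each reader lies in $M=w_0^f$ requests. A *bundle* for $e$ is a tuple of $f$ chains, from copies of $i_1,\dots,i_f$ to a common head of $\mathsf R_j$. It is light if all its channels are light. Its *anchor* is the last channel of its first chain.

Let $F_e$ be the set of anchors of light bundles for $e$. Channels that are not light always lie in $S$. So if $F_e\subseteq S$, then every bundle for $e$ meets $S$.

**Half of the requests are cheap.** Put $y_e=\sum_{v\in F_e}\Delta/\deg v$. Trace a light chain backwards from a given reader head. Each step chooses one of at most $t$ channels $v$, and then one of at most $\deg v\le\Delta$ heads. So there are at most
$$B=k(t\Delta)^{k-1}$$
such chains. The same bound holds if each chain is weighted by $\Delta/\deg v$ for its last channel $v$, because the first backward step has only $\deg v$ choices of head. Therefore
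$$\sum_ey_e\le NB^f=O\big(r_0Q^pt^{2p-2}\big)=O(c_0\,r_0M\ln w).$$

Let $\Lambda=(\ln w)/(2p)$, and choose $c_0$ so that this sum is at most $r_0M\Lambda/2$. At least half of the requests then have $y_e\le\Lambda$. We call them *cheap*. Since $x\ge e^{-1/x}$ for $0<x\le1$, every cheap request satisfies
$$|F_e|\le\Lambda,\qquad \rho_e:=\Pr[F_e\subseteq S]\ge e^{-y_e}\ge w^{-1/(2p)}.$$

**Loads are concentrated.** Give each cheap request the random weight $x_e=\mathbf 1[F_e\subseteq S]/(M\rho_e)$, and give the other requests weight zero. The expected total weight lies between $r_0/2$ and $r_0$. For a writer or reader $z$, define its load $L_z=\sum_{e\ni z}x_e$. Its mean is at most $1$ for a reader and at most $r_0/w_0\le1$ for a writer.

The weights $x_e$ and $x_{e'}$ are independent unless $F_e\cap F_{e'}\ne\emptyset$. Fix a cheap $e\ni z$ and a channel $v\in F_e$, and count the requests $e'\ni z$ with $v\in F_{e'}$.

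- If $z$ is a reader, the first writer of $e'$ is one of at most $B$ writers found by tracing light chains backwards from $v$.
- If $z$ is a writer, the reader of $e'$ is one of at most $\Delta\le B$ readers that have a head reading $v$.

In both cases there are at most $BM/w_0$ such requests. Also $x_{e'}\le w^{1/(2p)}/M$ always. Hence
$$\operatorname{Var}L_z\le\varepsilon\,\mathbb EL_z,\qquad\varepsilon=\frac{\Lambda Bw^{1/(2p)}}{w_0}.$$
Since $t\le\ln w$ and $f(k-1)=p-1$, we have $B\le w^{1-1/p}(\ln w)^{O(1)}$. So $\varepsilon=o(1)$.

Discard every request that contains some $z$ with $L_z>2$. As $\mathbb EL_z\le1$,
$$L_z\mathbf 1[L_z>2]\le2(L_z-\mathbb EL_z)^2 .$$
The expected discarded weight is therefore at most $2\varepsilon\sum_z\mathbb EL_z\le2\varepsilon(f+1)r_0\le r_0/4$. The remaining weight $W$ satisfies $\mathbb EW\ge r_0/4$.

**The contradiction.** For any outcome of $S$, take a maximal family $\mathcal M$ of pairwise disjoint remaining requests of positive weight. Its $(f+1)|\mathcal M|$ writers and readers meet every remaining request of positive weight, and each has load at most $2$. So $W\le2(f+1)|\mathcal M|$.

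The family $\mathcal M$ defines a pattern, in which all other readers get the empty set. A set realizing it contains a bundle for each request in $\mathcal M$. These bundles share no channel and each meets $S$, so $|\mathcal M|\le|S|$. By (4), $\mathbb EW\le r_0/8$, a contradiction.

Thus $H_t(w,r)>r_0Q=\Omega(r(w^f\lambda)^{1/p})$. ∎

### A.3 Proof of Lemma 3.1

**Number of modes.** Take two different tuples $(s_\alpha)$. On some $E_\alpha$, their sums in (3) differ in exactly two coordinates. Every vector of $V$ has weight $0$ or $\tau\ne2$ on $E_\alpha$. So the tuples give different shifts, and $|\Gamma|^f=\tau^{(2k-2)f}=\tau^{2p-2}$.

**Construction.** In each feeder, use channels $(\ell,c,\xi,u)$ with $\xi\in\mathbb F_2^\nu$. Every copy, relay and tap of the stage has a $G$-coordinate, which is a coset of $V$. Replace it by $|V|=4^{k-1}$ versions, labelled by the elements $\xi$ of that coset. Starting from the connections with zero shift, connect the versions as follows.

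- If the original writes to $(\ell,c,x,u)$, version $\xi$ writes to the channels $(\ell,c,\xi+e_\sigma,u)$ for all $\sigma\in E_{2\ell+1}$.
- If the original reads $(\ell,c,x,u)$, version $\xi$ reads the channels $(\ell,c,\xi+e_\sigma,u)$ for all $\sigma\in E_{2\ell+2}$.

A reader head is replaced by $4^{(k-1)f}=4^{p-1}$ heads, one for each choice of versions of its taps. Copies go in layer $1$, relays into level $\ell$ go in layer $\ell+1$, and reader heads go in layer $k$. The bounds on size, depth and overlap follow.

**Selecting a mode.** We treat each feeder separately. Let its shift be given by $(s_1,\dots,s_{2k-2})$. Assign *position* $0$ to copies, $2\ell$ to relays into level $\ell$, and $2k-2$ to taps. A version $\xi$ at position $\alpha$ is *live* if
$$\xi_{s_1}=\dots=\xi_{s_\alpha}=1,\qquad \xi_{s_{\alpha+1}}=\dots=\xi_{s_{2k-2}}=0 .$$
Each generator of $V$ flips exactly one of these $2k-2$ coordinates, and different generators flip different ones. So every original has exactly one live version. Select the live copies, the live relays, and the reader heads all of whose taps are live.

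Consider a live version $\xi$ that writes at level $\ell$ and a live version $\xi'$ that reads at level $\ell$, with the same $c$ and $u$. Their common channels correspond to the solutions of
$$\xi+\xi'=e_\sigma+e_{\sigma'},\qquad\sigma\in E_{2\ell+1},\quad\sigma'\in E_{2\ell+2}.$$
Their positions are $2\ell$ and $2\ell+2$, so $\xi$ and $\xi'$ differ in coordinates $s_{2\ell+1}$ and $s_{2\ell+2}$. They therefore share one channel if
$$\xi'=\xi+e_{s_{2\ell+1}}+e_{s_{2\ell+2}},$$
and none otherwise. The right side is itself live at position $2\ell+2$, so this equation holds if and only if it holds modulo $V$.

The selected heads thus have the virtual weights of the original feeder, except that the $G$-coordinate is translated by $e_{s_{2\ell+1}}+e_{s_{2\ell+2}}$ at level $\ell$. The set of relays in each layer is invariant under translation. After renaming the relays, only the total translation at the taps remains, and it equals the required shift. ∎

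### A.4 Proof of Proposition 3.2

Set
$$\delta=\frac1{4k},\qquad\eta=\frac{\delta}{12fk},\qquad\beta=\tfrac12\,4^{-1/\eta},\qquad K=\frac2{\beta\eta\delta}.$$

**Cells.** In a feeder, a *cell* of level $\ell$ is a set of $q^\ell$ channels $(\ell,c,x,u)$ that agree in $c$, $x$ and $u_{\ell+1},\dots,u_{k-2}$. For each $c$ there are $n_\ell=gq^{k-2-\ell}$ cells of level $\ell$. The routes from one copy all pass through a single cell of level $\ell$ and are spread evenly over its channels. We say that the writer *touches* this cell. Each writer touches $a$ cells at every level.

**Lemma A.1.** *The entry points can be chosen so that, at every level $\ell$, every set $A$ of at most $2\beta n_\ell$ writers touches at least $(1-\eta)a|A|$ cells.*

*Proof.* Choose all $(x_{ic},u_{ic})$ independently and uniformly. Reveal the $a|A|$ entry points of $A$ one at a time. Each gives a cell already touched with conditional probability at most $|A|/n_\ell\le2\beta$. So more than $\eta a|A|$ repetitions occur with probability at most
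$$2^{a|A|}(2\beta)^{\eta a|A|}=2^{-a|A|}.$$
The sum over all levels and nonempty sets is at most $k\sum_{s\ge1}((w+1)2^{-a})^s$. This is less than one, since $a\ge2\ln w$ and $w$ is large. ∎

Fix such entry points in every feeder.

**Reservations.** Many readers may request the same writer, so popular writers must be protected from congestion. Fix $J$, its tuples, and one feeder. The *demand* of a writer is the number of readers in $J$ that request it from this feeder. Rank the writers by non-increasing demand, breaking ties by index.

Put $z_\ell=\lfloor\beta n_\ell\rfloor$. Since $g\ge K$, we have $z_\ell\ge\beta n_\ell/2\ge1$. Every level-$\ell$ cell touched by one of the first $z_\ell$ writers is *reserved* for the first writer that touches it.

Let $Z$ be a set of channels. A route of writer $i$ is *open* for $Z$ if each of its channels either lies in a cell reserved for $i$, or lies in an unreserved cell and outside $Z$. A writer is *blocked* by $Z$ if fewer than half of its routes are open. A blocked writer stays blocked when $Z$ grows.

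**Lemma A.2.** *If $Z$ has at most $m$ channels at each level, then the writers blocked by $Z$ have total demand at most $|J|/(4f)$.*

*Proof.* Call a cell *crowded* if more than a $\delta$ fraction of it lies in $Z$. Because $an_\ell q^\ell=agq^{k-2}\ge Km$, the number of crowded cells of level $\ell$ is at most
$$\frac m{\delta q^\ell}\le\eta az_\ell. \tag{5}$$

A cell touched by $i$ is *bad for $i$* if it is reserved for another writer, or if it is unreserved and crowded. Call $i$ *$\ell$-bad* if more than $\delta a$ cells of level $\ell$ are bad for it. If $i$ is not $\ell$-bad, at most a $2\delta$ fraction of its routes fail to be open at level $\ell$. Since $2\delta(k-1)<1/2$, every blocked writer is $\ell$-bad for some $\ell$.

Fix $\ell$ and $1\le s\le w+1$. Let $U$ consist of the first $s'=\min\{s,z_\ell\}$ writers. Let $A$ be any set of at most $s'$ writers that are $\ell$-bad and lie among the first $s$. List $U\cup A$ in rank order. Call a pair consisting of a listed writer and a level-$\ell$ cell that it touches a *repeat* if an earlier listed writer touches the same cell. By Lemma A.1 there are at most $2\eta as'$ repeats.

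Consider a cell that is bad for some $i\in A$.

- If it is reserved, its owner precedes $i$ and is among the first $z_\ell$ writers. The owner therefore lies in $U$, and the pair is a repeat.
- If it is unreserved, then $i$ is not among the first $z_\ell$ writers, so $s'=z_\ell$. By (5), at most $\eta as'$ pairs of this kind are not repeats.

Hence $\delta a|A|\le3\eta as'$, that is, $|A|\le s'/(4fk)$. In particular $|A|=s'$ is impossible, so we may take $A$ to be all $\ell$-bad writers among the first $s$. Summing over $\ell$ shows that, for every $s$, at most $s/(4f)$ of the first $s$ writers are blocked.

For each integer $y\ge1$, the writers of demand at least $y$ form an initial segment of the ranking. At most a $1/(4f)$ fraction of them are blocked. Summing over $y$ proves the lemma. ∎

**Routing in all modes.** Choose all taps independently and uniformly. Fix a nonempty $J$ with $|J|\le m$ and its tuples. This fixes the reservations, which do not depend on the taps.

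For each mode $\mu$ separately, process the readers of $J$ in increasing order. In each feeder keep the set $Z$ of channels on the routes chosen so far. Reader $j$ is treated as follows.

1. If one of its $f$ writers is blocked in the corresponding feeder, *skip* $j$.
2. Otherwise, call a head of $j$ *successful* if, in mode $\mu$, each of its taps reads the end of an open route of the requested writer. If there is such a head, choose the first one and its $f$ routes.
3. If there is none, call $(j,\mu)$ a *miss*.

A channel in a reserved cell is used only by the owner of the cell, and any other channel is used at most once. So the readers that obtain a head are served. Each $Z$ has at most $m$ channels per level. Applying Lemma A.2 to the final sets $Z$ shows that at most $|J|/4$ readers are skipped in each mode. It remains to find a mode with at most $|J|/4$ misses.

**Some mode has few misses.** Condition on the taps of the readers before $j$. This determines the current sets $Z$ in all modes. Suppose $j$ is not skipped in mode $\mu$. In each feeder, at least $aq^{k-2}/2$ of the $agq^{k-2}$ possible taps read the end of an open route of the requested writer. So each head of $j$ is successful in $\mu$ with probability at least $(2g)^{-f}$.

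A head is successful in at most one mode. Indeed, a tap $(c,y,u)$ can read the end of a route of writer $i$ only under the shift $y+x_{ic}$. Thus, for any $s$ given modes, the conditional probability that $j$ misses in all of them is at most $\exp(-bs/(2g)^f)$. The probability is zero if $j$ is skipped in one of them.

Multiplying over the readers, a fixed set $Y\subseteq J\times\Gamma^f$ consists entirely of misses with probability at most $\exp(-b|Y|/(2g)^f)$. If every mode has more than $|J|/4$ misses, then some such $Y$ has $|Y|\ge T|J|/4$. By the assumption on $b$, this has probability at most
$$2^{T|J|}\exp\Big(-\frac{bT|J|}{4(2g)^f}\Big)\le\big(3r(w+1)^f\big)^{-|J|}.$$

There are at most $(r(w+1)^f)^s$ choices of $J$ and its tuples with $|J|=s$. The total failure probability is therefore at most $\sum_{s\ge1}3^{-s}<1$, and some choice of taps works for all of them. ∎

### A.5 Proof of the upper bounds in Theorems 2.4 and 2.5

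**Parameters.** Put
$$q=\big\lceil(w^f\lambda)^{1/p}\big\rceil,\qquad\tau=\min\big\{\lfloor t/f\rfloor,\ \lceil(\ln w)^{1/(2p-2)}\rceil\big\},$$
and replace $\tau$ by $1$ if it equals $2$. Then $f\tau\le t$, and $T=\tau^{2p-2}$ satisfies $1+(\ln w)/T=O(\lambda)$.

For $0\le s\le\lfloor\log_2r\rfloor$, let $\theta_s=\max\{2^{-s/2},1/\ln w\}$. Since $r\le3w$, we have $\sum_s\theta_s=O(1)$. Build one stage for each $s$, on its own heads and channels. Writing $\theta=\theta_s$, take
$$m=\theta^2r,\qquad a=\Big\lceil\frac{2\theta rq}{w}\Big\rceil,\qquad g=\text{the least power of two that is at least }\frac{K\theta w}{q^{k-1}},$$
and take the least integer $b$ allowed by Proposition 3.2.

The required conditions hold:

- By (1), $rq/w\ge\ln^2w$, so $a\ge2\ln w$.
- Since $q^{k-1}\le w^{1-1/p}(\ln w)^{O(1)}$, we have $K\theta w/q^{k-1}\ge w^{1/(2p)}$ for large $w$. In particular $g\ge K$.
- Directly from the definitions, $agq^{k-2}\ge K\theta^2r=Km$.
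- With $\nu=\log_2g+2k-2$, the quotient in (3) has size $g$. The disjoint sets $E_\alpha$ exist because $\nu=\Omega(\ln w)$ and $\tau=O(\sqrt{\ln w})$.

Fix the entry points and taps by Proposition 3.2, and implement every stage by Lemma 3.1. The result has depth $k$ and overlap $t$.

**Correctness.** Take any pattern. By induction, at most $r2^{-s}\le\theta_s^2r$ readers are unserved before stage $s$, because each stage serves at least half of the remaining readers in a suitable mode. After the last stage fewer than one reader remains. The stages share no channels, so together they realize the pattern. Each reader has one head on, with input $\sum_{i\in I_j}o_i$.

**Size.** Rounding changes $a$ and $g$ by at most a factor of two, so $agq^{k-2}=O(\theta^2r)$. A stage therefore has $O(\theta^2r)$ channels and $O(\theta^2rq)$ relays. Each writer has $O(\theta rq/w)$ copies in it. Using $f(k-1)=p-1$ and $q^p\ge w^f\lambda$, each reader has
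$$O(g^f\lambda)=O\Big(\frac{\theta^fw^f\lambda}{q^{p-1}}\Big)=O(\theta q)$$
heads in it.

Summing over the stages gives $O(r)$ channels, $O(rq/w)$ copies per writer, $O(q)$ heads per reader and $O(rq)$ heads in all. With Appendix A.2, this proves Theorem 2.5.

Finally, take $t=f\lceil(\ln w)^{1/(2p-2)}\rceil$. Then $\lambda=1$ and $q=\lceil w^{f/p}\rceil$. With Proposition 2.3, this proves Theorem 2.4. ∎
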